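\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\KL{{\rm KL}}
\def\calP{\mathcal P}
\def\calG{\mathcal G}
\def\calC{\mathcal C}
\def\hat{\widehat}
\def\tO{\widetilde O}
\def\ind{\mathbf 1}
\def\he{\mathsf h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Sparse Aggregation of Gaussian Densities by Maximum Likelihood:\\ the Exact Price of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the unpenalized maximum likelihood estimator over all mixtures of standard Gaussian
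densities on $\RR^d$ whose means belong to an arbitrary compact subset of a ball of fixed radius.
We prove that it competes with the best $k$-component mixture with a remainder of order
$(d^2+k^3d)/n$. No compatibility condition, separation of the means or lower bound on the weights
is needed, and there is no logarithmic factor. Earlier non-asymptotic bounds with a nearly
parametric rate were exponential in $d$. The term $d^2/n$ is exact: when the dictionary is the whole
ball and $k^3\le d$, it is the order of the Hellinger and Kullback-Leibler risks at every
$k$-component mixture with means away from the boundary. For fixed $k$, the estimator thus misses
the minimax rate by a factor of order $d$. A term $k^3/n$ is unavoidable as well. We then show that
one linear constraint on the mixing distribution removes the term $d^2/n$ and restores the minimax
rate, without knowledge of $k$. For $k\le\sqrt d$, the results hold as soon as $\log n\gtrsim\sqrt d$.
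Below this threshold the maximum likelihood estimator is inconsistent.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations in $\RR^d$ with common density $f^*$. Denote by
$\varphi$ the standard Gaussian density and let $\Theta$ be a compact subset, finite or not, of the
Euclidean ball $B_R=\{\theta:|\theta|\le R\}$. We estimate $f^*$ by a mixture of the dictionary
$\{f_\theta=\varphi(\cdot-\theta):\theta\in\Theta\}$, that is, by a density
\[
f_G(x)=\int f_\theta(x)\,G(d\theta),\qquad G\in\calP(\Theta),
\]
where $\calP(\Theta)$ is the set of probability measures on $\Theta$. The object of this paper is the
maximum likelihood estimator (MLE) of \citet{KW},
\begin{equation}\label{MLE}
\hat G\in\argmax_{G\in\calP(\Theta)}\ \sum_{i=1}^n\log f_G(X_i).
\end{equation}
It solves a convex program that has no tuning parameter and does not restrict the number of
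components.

\citet{DS} showed that this estimator can adapt to sparsity by itself. For a bounded dictionary of
$K$ densities, it competes with the best $k$-component mixture at the rate $(k\log K)/n$, provided that
the Gram matrix satisfies a compatibility condition. This condition rules out the dictionaries
obtained by finely discretizing a parametric family: two Gaussian means at distance $\varepsilon$
already force the compatibility constant to be $O(\varepsilon^2)$. One may still ask whether the
conclusion is true for them. A net of $B_R$ has $\log K$ of order $d$, so the conclusion would read
$kd/n$, the number of parameters divided by the sample size.

We show that the MLE does adapt to sparsity, at a cost polynomial in $k$ and $d$, but that this cost
is larger than $kd/n$. Our contributions are as follows.
\begin{enumerate}[(a)]
\item We prove an oracle inequality with remainder $(d^2+k^3d)/n$ for every dictionary
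$\Theta\subset B_R$. The constant depends only on $R$. In particular, the components of the oracle may
cluster in an arbitrary way.
\item For $\Theta=B_R$ and $k\le d/2$, we show that the risk is at least of order $d^2/n$ at
\emph{every} $k$-component mixture with means in $B_{R/2}$. It is at least of order $k^3/n$ at
some of these mixtures.
\item We trace the term $d^2/n$ to one scalar quantity, the second moment of $\hat G$. The term
disappears when all the means in the dictionary have the same norm. It also disappears when the second
moment is bounded by its empirical estimate plus a margin.
\item We show that $d\asymp(\log n)^2$ is the largest order of the dimension in which the MLE can
learn a mixture with a fixed number of components.
\end{enumerate}

\subsection{Related work}

We first recall the result that raised the question. In it, $f_\pi=\sum_j\pi_jf_j$ for a probability
vector $\pi$.

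\begin{theorem}[Consequence of Theorem 2.3 in \citealp{DS}]
Let $f_1,\ldots,f_K$ be densities with values in a compact subinterval $I$ of $(0,\infty)$, and let
$\bar\kappa$ be the smallest compatibility constant of their Gram matrix over supports of size at most
$k$. The maximum likelihood weights $\hat\pi$ satisfy
\[
\Ex[\KL(f^*\|f_{\hat\pi})]\le\min_{\|\pi\|_0\le k}\KL(f^*\|f_\pi)+\frac{C_I\,k\log K}{n\bar\kappa}.
\]
\end{theorem}

The regularizing effect of positivity has also been established for least squares
\citep{SH} and for density matrices \citep{XK}, again under conditions on the design. For Gaussian
mixtures, adaptation without such conditions has been obtained from entropy bounds.

\begin{theorem}[\citealp{SG}]\label{th:SG}
If $f^*$ is a Gaussian location mixture with $k$ components, the MLE over $\calP(\RR^d)$ has squared
Hellinger risk at most $C_d\,k(\log n)^{d+1}/n$.
\end{theorem}

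This bound is void when $d\ge\log n/\log\log n$. The exponential dependence on $d$ comes from covering
all the mixtures supported near the true means. Recent work has refined the picture in fixed dimension.
\citet{WL} obtain the sharp rate $(\log n)^d/n$ for sub-Gaussian mixing distributions, and \citet{HMQ}
prove spatially local bounds on the line. The result closest to ours is due to \citet{ZV}. For a
compact parameter set and a fixed finite mixture, they show that the squared Hellinger loss of
\eqref{MLE} is $O_{\mathbf P}(1/n)$. Their statement is asymptotic, and its dependence on the dimension and on the
mixture is implicit. Building on it, \citet{HSW} show that the number of fitted components is bounded
in probability. The local entropy bounds of \citet{GvH} likewise have constants that depend on the true
mixture.

The benchmark in high dimension was found by \citet{DWYZ}. For fixed $k$ and $R$, and $n\ge d$, the
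minimax Hellinger distance over $k$-component mixtures with means in $B_R$ is of order $\sqrt{d/n}$.
The estimator attaining this rate uses $k$ and is not the MLE \eqref{MLE}. To our knowledge, the
dependence on $d$ of the risk of \eqref{MLE} at finite mixtures had not been determined.

Several ideas in our proofs have precedents. Nonnegative functions vanishing at the true atoms, known as
dual certificates, are a standard tool for the recovery of positive measures \citep{dCG,SRR}.
Writing each component as a rank-one tensor is suggested by the theory of density matrices
\citep{XK}. The trace computation in Lemma~\ref{lem:B} is a finite-dimensional form of an argument of
\citet{BS}. The use of the bounded ratio $(f-g)/(f+g)$ for the MLE on a convex model goes back to
\citet{vdG}. The new ingredient is Proposition~\ref{prop:dec}. It provides a certificate and a second-order
expansion of the dictionary whose sizes are polynomial in $k$ and $d$ for all configurations of the atoms.

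\subsection{Additional notation}

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\KL(f\|g)=\int f\log(f/g)$. The set of measures in
$\calP(\Theta)$ with at most $k$ atoms is $\calP_k(\Theta)$. The true and the empirical distributions are
$P^*$ and $P_n$, and $\epsilon_1,\ldots,\epsilon_n$ are independent Rademacher variables, independent of
the sample. The radius $R>0$ is fixed. The letters $C$ and $c$ denote positive constants that depend
\emph{only on $R$} and may change from line to line. The results apply to any measurable choice of the
maximizer. Most of them are stated under the condition
\begin{equation}\label{cond}
\log n\ge C_0\big(\sqrt d+k\wedge d\big),
\end{equation}
where $C_0\ge1$ is a sufficiently large constant depending only on $R$.

\subsection{Agenda}

Section~\ref{sec:main} contains the upper bounds. Section~\ref{sec:disc} examines how far their
remainder terms and condition \eqref{cond} can be improved, and Section~\ref{sec:concl} concludes. The
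upper bounds are proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:lower}.
The classical inequalities that we use are listed in Appendix~A.

\section{Oracle inequalities in deviation and in expectation}\label{sec:main}

Our main result makes no assumption on $f^*$.

\begin{theorem}\label{th:main}
Let $\Theta\subset B_R$ be compact and let $k\ge1$ satisfy \eqref{cond}. For every density $f^*$ and every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{oracle}
h^2(f^*,f_{\hat G})\le C\bigg\{\inf_{G\in\calP_k(\Theta)}h^2(f^*,f_G)+\frac{d^2+k^3d+\log(1/\delta)}n\bigg\}.
\end{equation}
If all the points of $\Theta$ have the same norm, the term $d^2$ can be deleted.
\end{theorem}

The estimator does not depend on $k$, so the bound can be optimized over all $k$ satisfying
\eqref{cond}. When $\log n\ge2C_0d$, every $k$ is allowed. The cardinality of the dictionary plays no role,
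so a grid of means can be refined indefinitely without affecting the remainder.

When $f^*$ is itself a mixture, the bound carries over to the Kullback-Leibler loss.

\begin{theorem}[Bound in expectation]\label{th:exp}
Under the conditions of Theorem~\ref{th:main}, suppose that $f^*=f_{G^*}$ for some $G^*\in\calP(B_R)$. Then
\[
\Ex[\KL(f^*\|f_{\hat G})]\le C\bigg\{\inf_{G\in\calP_k(\Theta)}\KL(f^*\|f_G)+\frac{d^2+k^3d}n\bigg\}.
\]
The term $d^2$ can again be deleted if all the points of $\Theta$ have the same norm.
\end{theorem}

On a sphere, the second moment $\int|\theta|^2dG$ is known in advance. For a general dictionary it can be
estimated, and this is enough. Set
\[
M_n=\frac1n\sum_{i=1}^n|X_i|^2-d,\qquad\sigma_n=\Big(\frac{2d+4R^2+R^4}{n\delta}\Big)^{1/2}.
\]
Let $\widetilde G$ maximize the likelihood over the convex set
\begin{equation}\label{constr}
\Big\{G\in\calP(\Theta):\int|\theta|^2\,G(d\theta)\le M_n+\sigma_n\Big\},
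\end{equation}
and define it arbitrarily if this set is empty.

\begin{theorem}\label{th:constr}
Let $\Theta\subset B_R$ be compact, let $k$ satisfy \eqref{cond} and let $f^*=f_{G^*}$ with
$G^*\in\calP_k(\Theta)$. For $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
\[
\KL(f^*\|f_{\widetilde G})\le\frac{Ck^3d}{n\sqrt\delta}.
\]
\end{theorem}

For fixed $k$ and $\delta$, this is the minimax rate $d/n$ of \citet{DWYZ}. It is attained by a convex
program that does not involve $k$.

\section{Discussion of the remainder terms and of the conditions}\label{sec:disc}

\subsection{Lower bounds for the maximum likelihood estimator}

The next result concerns the estimator \eqref{MLE} itself. Since $\KL\ge h^2$, it also bounds the
Kullback-Leibler risk from below.

\begin{theorem}\label{th:lower}
Let $\Theta=B_R$ and assume \eqref{cond}. There is an absolute constant $c_1>0$ with the following properties.
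\begin{enumerate}[\rm(a)]
\item If $k\le d/2$, then for every $f^*=f_{G^*}$ with $G^*\in\calP_k(B_{R/2})$,
\[
\big(\Ex[h(f^*,f_{\hat G})]\big)^2\ge c_1d^2/n.
\]
\item If $4\le k\le d$, there is $f^*=f_{G^*}$ with $G^*\in\calP_k(B_{R/2})$ such that
\[
\big(\Ex[h(f^*,f_{\hat G})]\big)^2\ge c_1k^3/n.
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{th:exp}, part (a) determines the risk. If $\Theta=B_R$, $d\ge2$, $k^3\le d$ and
$\log n\ge2C_0\sqrt d$, then for every $G^*\in\calP_k(B_{R/2})$,
\begin{equation}\label{exact}
c_1\frac{d^2}n\le\Ex[h^2(f_{G^*},f_{\hat G})]\le\Ex[\KL(f_{G^*}\|f_{\hat G})]\le C\frac{d^2}n.
\end{equation}

The two lower bounds have simple explanations. By splitting atoms, the MLE can add any small positive
semidefinite matrix to the covariance of the mixture. It therefore fits the positive part of the noise in
the sample covariance matrix, which has of order $d^2$ degrees of freedom. The constraint \eqref{constr}
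prevents this by limiting the trace of the added matrix. In part (b), the true atoms form a small simplex.
All the third moments in its span can then be moved while the first two stay fixed, and the MLE fits of
order $k^3$ further coordinates of the noise. In particular, the remainder in \eqref{oracle} cannot be
replaced by $(d^2+kd)/n$.

\subsection{The condition on the sample size}

For $k\le\sqrt d$, condition \eqref{cond} requires $\log n\gtrsim\sqrt d$. This cannot be relaxed, even
for a single Gaussian.

\begin{theorem}\label{th:incons}
Let $\Theta=B_R$ and $f^*=f_{\theta_0}$ with $|\theta_0|=R$. Fix $\varepsilon\in(0,1)$ and let
$d\to\infty$ with $\log n\le(1-\varepsilon)R\sqrt d$. There is $c_2>0$, depending only on $R$ and
$\varepsilon$, such that $h(f^*,f_{\hat G})\ge c_2$ with probability tending to one.
\end{theorem}

In this regime each fitted atom is drawn toward the direction of some individual observation. That
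direction carries almost no information about $\theta_0$.

\section{Conclusion}\label{sec:concl}

For Gaussian dictionaries with bounded means, the simplex constraint yields adaptation to sparsity without
any compatibility condition. For a fixed number of components the dependence on the dimension is now
known. The MLE fails when $\log n$ is below a multiple of $\sqrt d$, and has risk of order $d^2/n$ when
$\log n$ is above a larger multiple. One moment constraint brings the rate down to the optimal $d/n$.

Some questions remain. We have not found the exact dependence on $k$: for $k\le d$, our bounds place the
worst-case risk between $(d^2+k^3)/n$ and $(d^2+k^3d)/n$. We do not know whether the term $k\wedge d$ in
\eqref{cond} is needed. The leading constant in \eqref{oracle} is not one, and our constants grow
exponentially with $R^2$. Finally, the results are statistical, and we make no claim about the cost of
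solving \eqref{MLE} when $d$ is large.

\section{Proofs of the oracle inequalities}\label{sec:proofs}

Fix $G_0=\sum_{j=1}^k\pi_j\delta_{t_j}$ with distinct atoms $t_j\in\Theta$ and positive weights, and put
$g=f_{G_0}$. There is no loss in assuming exactly $k$ atoms, since \eqref{cond} and the remainder terms are
monotone in $k$. Let $U$ be the linear span of the atoms, or any line if $G_0=\delta_0$. Its dimension
$m$ satisfies $1\le m\le k\wedge d$, and hence
\begin{equation}\label{md}
m(d+k)\le2kd.
\end{equation}
We decompose vectors along $U\oplus U^\perp$ as $x=(y,z)$ and $\theta=(a,u)$. Then
\[
g(x)=\varphi(x)e^{H(y)},\qquad H(y)=\log\sum_j\pi_je^{t_j\cdot y-|t_j|^2/2}.
\]
Under $g$, the vector $z$ is standard Gaussian and independent of $y$. The Hessian of $H$ is the covariance
matrix of a distribution on $B_R$. This fact and Jensen's inequality give, with $\bar t=\sum_j\pi_jt_j$,
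\begin{equation}\label{H}
0\preceq\nabla^2H\preceq R^2I,\qquad H(y)\ge\bar t\cdot y-R^2/2.
\end{equation}
We write $\|\cdot\|_g$ for the norm of $L^2(g)$ and set
\[
v_G=\frac{f_G}g-1,\qquad\omega_G=\frac{f_G-g}{f_G+g}=\frac{v_G}{2+v_G}.
\]

\subsection{Proof of Theorem~\ref{th:main}}

The proof uses two results established in Section~\ref{ssec:aux}. Lemma~\ref{lem:chi} gives
$\|v_G\|_g\le Ch(f_G,g)$, and Proposition~\ref{prop:rad} bounds the local Rademacher complexity of the
functions $v_G$.

The first-order condition for \eqref{MLE} is $P_n(f_G/f_{\hat G})\le1$ for every feasible $G$. Moreover,
$g/f_{\hat G}=(1-\omega_{\hat G})/(1+\omega_{\hat G})\ge1-2\omega_{\hat G}$. Therefore
\begin{equation}\label{KKT}
P_nv_G\le2P_n\omega_{\hat G}+2P_n(v_G\,\omega_{\hat G}).
\end{equation}
The choice $G=G_0$ yields $P_n\omega_{\hat G}\ge0$. The next lemma turns this inequality into a risk bound.
Put $h_0=h(f^*,g)$.

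\begin{lemma}\label{lem:basic}
Assume \eqref{cond}. Let $\calG\subset\calP(B_R)$ be a deterministic convex set containing $G_0$, and suppose
that $\int|u|^2dG\le\alpha_1\|v_G\|_g+\alpha_0$ for all $G\in\calG$. With probability at least $1-\delta$, every
$G\in\calG$ with $P_n\omega_G\ge0$ satisfies
\begin{equation}\label{basic}
h^2(f_G,g)\le C\bigg\{h_0^2+\frac{k^3d+\alpha_1^2(d+k)+\log(1/\delta)}n+\alpha_0\sqrt{\frac{d+k}n}\bigg\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=h(f_G,g)$ and $\Delta=\int(f_G-g)^2/(f_G+g)$, so that $h^2\le\Delta\le2h^2$. We have
$\int g\,\omega_G=-\Delta/2$ and $\int g\,\omega_G^2\le\Delta$. Since $|\omega_G|\le1$ and
$|f^*-g|\le2\sqrt g\,|\sqrt{f^*}-\sqrt g|+(\sqrt{f^*}-\sqrt g)^2$,
\begin{equation}\label{drift}
P^*\omega_G\le-\frac\Delta2+2h_0\sqrt\Delta+h_0^2\le-\frac{h^2}4+5h_0^2,\qquad P^*\omega_G^2\le4h^2+2h_0^2.
\end{equation}
For $\rho>0$, let $\calG_\rho=\{G\in\calG:h(f_G,g)\le\rho\}$ and $Z=\sup_{\calG_\rho}|(P_n-P^*)\omega_G|$.

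To bound $\Ex Z$, we replace $f^*$ by $g$. For a sub-probability density $p$, let
$\Rad(p)=\Ex\sup_{\calG_\rho}|n^{-1}\sum_i\epsilon_i\omega_G(X_i)|$. Here each $X_i$ is drawn from $p$, and the
missing mass is placed on a dummy point at which all functions vanish. Random thinning of the sample shows
that $\Rad$ is nondecreasing in $p$, and random labelling shows that it is subadditive. Also,
$\Rad(p)\le\int p$. Now $f^*=2\min(f^*/2,g)+(f^*-2g)_+$ and $\int(f^*-2g)_+\le12h_0^2$, so
$\Rad(f^*)\le2\Rad(g)+12h_0^2$.

The map $v\mapsto v/(2+v)$ is $2$-Lipschitz on $[-1,\infty)$. By contraction, Lemma~\ref{lem:chi} and
Proposition~\ref{prop:rad},
\begin{equation}\label{radg}
\Rad(g)\le C\bigg\{\rho\sqrt{\frac{k^3d}n}+(\alpha_1\rho+\alpha_0)\sqrt{\frac{d+k}n}+\frac1n\bigg\}.
\end{equation}
By symmetrization, (A3) and \eqref{drift}, with probability at least $1-\delta$,
\[
Z\le C\Big\{\Rad(g)+h_0^2+(\rho+h_0)\sqrt{\log(1/\delta)/n}+\log(1/\delta)/n\Big\}.
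\]
Take $\rho^2$ equal to the right-hand side of \eqref{basic}, with a large enough constant. On the above event,
$Z<\rho^2/4-5h_0^2$.

Suppose that some $G\in\calG$ has $P_n\omega_G\ge0$ and $h(f_G,g)>\rho$. The segment from $G_0$ to $G$ contains
a point $G'$ with $h(f_{G'},g)=\rho$. The map $G\mapsto P_n\omega_G$ is concave and vanishes at $G_0$, so
$P_n\omega_{G'}\ge0$. By \eqref{drift}, $Z\ge\rho^2/4-5h_0^2$, a contradiction.
\end{proof}

Choose $G_0$ attaining the infimum in \eqref{oracle}, and let $\calG=\calP(\Theta)$. For every $G$,
\begin{equation}\label{ubound}
\int|u|^2dG=\int\big(|z|^2-(d-m)\big)\,v_G\,g\le\sqrt{2d}\,\|v_G\|_g.
\end{equation}
Lemma~\ref{lem:basic} with $\alpha_1=\sqrt{2d}$ and $\alpha_0=0$, followed by the triangle inequality,
proves \eqref{oracle}.

In the same way, $\int|a|^2d(G-G_0)=\int(|y|^2-m)v_Gg$ is at most $C\sqrt m\,\|v_G\|_g$ in absolute value. Hence
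\begin{equation}\label{ubound2}
\int|u|^2dG\le\int|\theta|^2d(G-G_0)+C\sqrt m\,\|v_G\|_g.
\end{equation}
If all the points of $\Theta$ have the same norm, the first term on the right vanishes. We may then take
$\alpha_1=C\sqrt m$, and the last claim follows from \eqref{md}. \qed

\subsection{Proofs of Theorems~\ref{th:exp} and~\ref{th:constr}}

Theorem~\ref{th:exp} follows by integrating \eqref{oracle} over $\delta$ and applying Lemma~\ref{lem:chi}.

For Theorem~\ref{th:constr}, take $G_0=G^*$. We have $\Ex M_n=\int|\theta|^2dG_0$ and
${\rm Var}(|X_1|^2)\le2d+4R^2+R^4$. By Chebyshev's inequality, $|M_n-\Ex M_n|\le\sigma_n$ with probability at
least $1-\delta$. On this event $G_0$ belongs to the convex set \eqref{constr}, so that
$P_n\omega_{\widetilde G}\ge0$ as before. Moreover, $\widetilde G$ belongs to
\[
\calG=\Big\{G\in\calP(\Theta):\int|\theta|^2d(G-G_0)\le2\sigma_n\Big\}.
\]
By \eqref{ubound2}, Lemma~\ref{lem:basic} applies with $\alpha_1=C\sqrt m$, $\alpha_0=2\sigma_n$ and $h_0=0$. Each
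term in \eqref{basic} is then at most $Ck^3d/(n\sqrt\delta)$, and Lemma~\ref{lem:chi} completes the proof. \qed

\subsection{Auxiliary results}\label{ssec:aux}

Comparisons between divergences for Gaussian mixtures were obtained by \citet{JPW}. We need a $\chi^2$ version
whose constant does not depend on $d$.

\begin{lemma}\label{lem:chi}
If $f$ and $f'$ are mixtures with mixing distributions in $\calP(B_R)$, then
\[
h^2(f,f')\le\KL(f\|f')\le\int(f-f')^2/f'\le Ch^2(f,f').
\]
\end{lemma}

\begin{proof}
Only the last inequality needs a proof. Let $s=f/f'$. On $\{s\le4\}$ we have $(s-1)^2\le9(\sqrt s-1)^2$, and
$\int_{s>4}f'\le h^2(f,f')$. It therefore suffices to show that
\begin{equation}\label{iso}
\int_{s>4}s^2\,d\gamma\le C\gamma(s>4)\qquad\text{for }\gamma=N(\theta,I),\ \theta\in B_R,
\end{equation}
and to integrate over the mixing distribution of $f'$. The lower bound in \eqref{H} holds for any mixture and gives
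$\int s^2d\gamma\le C$. This settles the case $\gamma(s>4)\ge1/2$.

In the other case, note that $\log s$ is $2R$-Lipschitz, because its gradient is a difference of two posterior
means. Let $\Phi$ be the standard normal distribution function. By Gaussian isoperimetry (A2), for $t\ge0$,
\[
\gamma\big(s>4e^{2Rt}\big)\le\Phi\big(\Phi^{-1}(\gamma(s>4))-t\big)\le\gamma(s>4)\,e^{-t^2/2}.
\]
Integration in $t$ yields \eqref{iso}.
\end{proof}

We now turn to the geometry of the dictionary near $g$. Define
\[
L_a(y)=e^{a\cdot y-|a|^2/2-H(y)},\qquad A_\theta(x)=L_a(y)(1+u\cdot z).
\]
Since $f_\theta/g=L_a(y)e^{u\cdot z-|u|^2/2}$, the function $L_a$ is the orthogonal projection of $f_\theta/g$ in
$L^2(g)$ onto the functions of $y$. Similarly, $A_\theta$ is its projection onto the functions that are affine in $z$.
In particular,
\begin{equation}\label{proj}
\Big\|\int L_a\,d(G-G_0)\Big\|_g\le\Big\|\int A_\theta\,d(G-G_0)\Big\|_g\le\|v_G\|_g.
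\end{equation}

The following proposition replaces the compatibility condition. Modulo a subspace of small dimension, each
$A_\theta$ has size at most $Cq(\theta)$. The integral of $q$ is in turn controlled by the distance to $g$.

\begin{proposition}[Second-order decomposition]\label{prop:dec}
There are a subspace $V\subset L^2(g)$ of dimension at most $k^2(d+1)$, a function $q\ge0$ on $B_R$ vanishing at
$t_1,\ldots,t_k$, and functions $w_\theta\in L^2(g)$ such that
\begin{enumerate}[\rm(i)]
\item $A_\theta-q(\theta)w_\theta\in V$ for all $\theta\in B_R$;
\item $\int q\,dG\le\int|u|^2dG+Ck\sqrt m\,\|v_G\|_g$ for all $G\in\calP(B_R)$;
\item $\|w_\theta\|_g\le C$ and, for $\varepsilon\in(0,1)$, the set $\{w_\theta:\theta\in B_R\}$ can be covered by
$(C/\varepsilon)^{C(d+k)}$ balls of radius $\varepsilon$.
\end{enumerate}
\end{proposition}

The proof needs three lemmas, which take place on $U\simeq\RR^m$. Let $\mu$ be the measure with density
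$e^{-H(2y)/2}$ with respect to $N(0,I/2)$. By \eqref{H}, its Lebesgue density $e^{-W}$ satisfies
\begin{equation}\label{W}
2I\preceq\nabla^2W\preceq\beta I,\qquad\beta=2+2R^2.
\end{equation}
Norms and inner products without a subscript refer to $L^2(\mu)$ or $L^2(\mu\otimes\mu)$, with squares summed over
components for vector-valued functions. We write $(F\otimes F')(y',y'')=F(y')F'(y'')$ and
$M^\top(y',y'')=M(y'',y')$. For $|a|\le R$, set
\[
\psi_a(y)=e^{a\cdot y-|a|^2/4}.
\]
Finite linear combinations of these functions will be called exponential sums. For $Y\sim N(0,I/2)$ we have
$\Ex H(2Y)\le\log\Ex e^{H(2Y)}\le R^2/2$. Jensen's inequality and \eqref{H} then give
\begin{equation}\label{psi}
c\le\langle\psi_a,\psi_{a'}\rangle\le C,\qquad\|\psi_a-\psi_{a'}\|\le C|a-a'|.
\end{equation}
The first lemma shows that $L_a$ can be treated as the tensor square of $\psi_a$.

\begin{lemma}\label{lem:J}
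Let $J$ map a function $F(y)e^{-H(y)}\in L^2(g)$ to the function $F(y'+y'')$. Then $JL_a=\psi_a\otimes\psi_a$ and
\[
e^{-R^2/4}\|Fe^{-H}\|_g\le\|J(Fe^{-H})\|\le\|Fe^{-H}\|_g.
\]
In particular, $J$ has a linear left inverse $J^+$, defined on $L^2(\mu\otimes\mu)$, of norm at most $e^{R^2/4}$.
\end{lemma}

\begin{proof}
The identity is immediate. Let $\varphi_m$ be the density of $Z\sim N(0,I_m)$. The substitution $y'=(y+Z)/2$,
$y''=(y-Z)/2$ shows that $\mu*\mu$ has density
\[
\varphi_m(y)\,\Ex\exp\Big(-\frac{H(y+Z)+H(y-Z)}2\Big).
\]
By convexity of $H$, this is at most $\varphi_me^{-H}$. By Jensen's inequality it is at least
$e^{-R^2/2}\varphi_me^{-H}$, because $\Ex H(y+Z)\le\log\Ex e^{H(y+Z)}\le H(y)+R^2/2$. Finally,
$\|Fe^{-H}\|_g^2=\int F^2\varphi_me^{-H}$.
\end{proof}

Let $E$ be the $k$-dimensional span of $\psi_{t_1},\ldots,\psi_{t_k}$, and let $\Pi$ be the orthogonal projection onto
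$E$. The space $E$ is invariant under differentiation, however close the atoms are. This is why no separation will be
needed. Write $\mathsf D=\nabla_{y'}-\nabla_{y''}$.

\begin{lemma}\label{lem:poinc}
\begin{enumerate}[\rm(a)]
\item If $r\perp E$ is an exponential sum and $|a|\le R$, then $\|r\|\le C\|(\nabla-a)r\|$.
\item There is a linear map $\mathsf D^+:L^2(\mu\otimes\mu)^m\to L^2(\mu\otimes\mu)$ of norm at most one such that
$\mathsf D^+\mathsf D(r\otimes p)=r\otimes p$ for all exponential sums $r\perp E$ and all $p\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The measure $\psi_a^2\mu$ is $2$-strongly log-concave, and $\nabla(r/\psi_a)=(\nabla-a)r/\psi_a$. By (A1),
$r=s\psi_a+r'$ with $s\in\RR$ and $\|r'\|\le\|(\nabla-a)r\|$. The relation $\langle r,\psi_{t_1}\rangle=0$ and
\eqref{psi} give $|s|\le C\|r'\|$.

(b) Let $M$ be a finite sum of such products $r\otimes p$. Under the normalized measure $\mu\otimes\mu$, the conditional
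law of $(y'-y'')/2$ given $y'+y''$ is $4$-strongly log-concave, and $\mathsf D$ is the gradient in this variable. By
(A1), the conditional mean $\bar M$ of $M$ satisfies $4\|M-\bar M\|^2\le\|\mathsf DM\|^2$. Now $\bar M^\top=\bar M$, whereas
$M\in E^\perp\otimes E$ is orthogonal to $M^\top\in E\otimes E^\perp$. Hence
\[
2\|M\|^2=\|M-M^\top\|^2\le4\|M-\bar M\|^2\le\|\mathsf DM\|^2.
\]
The map $\mathsf DM\mapsto M$ is therefore a well-defined contraction. Extend it by continuity, and by zero on the
orthogonal complement of its domain.
\end{proof}

The adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_iW$, and
$\partial_j\partial_i^*-\partial_i^*\partial_j=\partial_{ij}W$. Let $\mathbf p=(p_1,\ldots,p_m)\in E^m$ and
$\nabla^*\mathbf p=\sum_i\partial_i^*p_i$. Integration by parts gives
\begin{equation}\label{boch}
\|\nabla^*\mathbf p\|^2=\sum_{i,j}\langle\partial_ip_j,\partial_jp_i\rangle+\int\mathbf p^\top(\nabla^2W)\,\mathbf p\,d\mu
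\le\|\nabla\mathbf p\|^2+\beta\|\mathbf p\|^2.
\end{equation}
Let $\mathsf B:L^2(\mu)\to E^m$ be the operator whose adjoint is $\mathsf B^*\mathbf p=(I-\Pi)\nabla^*\mathbf p$. On
exponential sums, $\mathsf B=\Pi\nabla(I-\Pi)$.

\begin{lemma}\label{lem:B}
We have $\|\mathsf B\|_{\rm HS}^2\le\beta km$ and $\|\mathsf B\|_{\rm op}^2\le Ck$. Consequently,
$\|\mathsf B^*\mathsf B\|_{\rm HS}\le Ck\sqrt m$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_k$ be the orthonormal basis of $E$ obtained from $\psi_{t_1},\ldots,\psi_{t_k}$ by the Gram-Schmidt
process. The operators $\partial_i$ and $\Pi\partial_i^*$ act on $E$ and are adjoint to each other, so they have the same
Hilbert-Schmidt norm. Therefore
\[
\sum_j\|(I-\Pi)\partial_i^*e_j\|^2=\sum_j\big(\|\partial_i^*e_j\|^2-\|\partial_ie_j\|^2\big)
=\sum_j\int e_j^2\,\partial_{ii}W\,d\mu\le\beta k.
\]
Summing over $i$ proves the first claim.

Let $\lambda$ be the maximum of $\|\nabla p\|^2$ over unit vectors $p\in E$. By \eqref{boch},
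$\|\mathsf B\|_{\rm op}^2\le\lambda+\beta$. It remains to prove that $\lambda\le Ck$, and we may assume $\lambda>2k\beta$.
Let $p$ attain the maximum, and let $s_j=\|\nabla^jp\|^2$ be the sum of the squared norms of all its ordered partial
derivatives of order $j$. For $F=\nabla^jp$ we have $\|\nabla F\|^2\le\|F\|\,\|\nabla^*\nabla F\|$. Applying \eqref{boch} to
the gradient of each component of $F$, we obtain
\[
s_{j+1}^2\le s_j(s_{j+2}+\beta s_{j+1}).
\]
By induction, $s_{j+1}/s_j\ge\lambda-j\beta$ for $j<2k$. Thus $\sqrt{s_{2k}}\ge(\lambda-2k\beta)^k$.

On the other hand, write $\nabla=\Lambda+N$ on $E$, where $\Lambda e_j=t_je_j$. The components of $Ne_j$ lie in the span of
$e_1,\ldots,e_{j-1}$. We have $\|\Lambda\|_{\rm op}\le R$ and $\|N\|_{\rm op}\le\sqrt\lambda+R$. Expand $\nabla^{2k}$ into $4^k$
compositions of $\Lambda$ and $N$, each acting componentwise. The compositions with at least $k$ factors $N$ vanish. Hence
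$\sqrt{s_{2k}}\le4^kR^k(\sqrt\lambda+R)^k$. The two bounds give $\lambda-2k\beta\le4R(\sqrt\lambda+R)$, and so $\lambda\le Ck$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
For $\theta=(a,u)\in B_R$, define
\[
p_a=\Pi\psi_a,\qquad r_a=\psi_a-p_a,\qquad b_a=(\nabla-a)r_a,\qquad q(\theta)=\|b_a\|^2+|u|^2.
\]
Clearly $q(t_j)=0$. Since $(\nabla-a)\psi_a=0$, we have $b_a=(a-\nabla)p_a\in E^m$. It follows that
$b_a=\Pi b_a=\Pi\nabla r_a=\mathsf B\psi_a$. By Lemma~\ref{lem:poinc}(a), $\|r_a\|\le C\|b_a\|$. We drop the index $a$ when there
is no ambiguity.

\emph{Proof of (i).} From $\nabla r=ar+b$ and $\nabla p=ap-b$ we get $\mathsf D(r\otimes p)=b\otimes p+r\otimes b$. Let
$\mathsf S\mathbf M=\mathsf D^+\mathbf M+(\mathsf D^+\mathbf M)^\top$. By Lemma~\ref{lem:poinc}(b),
\[
\psi\otimes\psi=\big[p\otimes p+\mathsf S(b\otimes p)\big]+\big[\mathsf S(r\otimes b)+r\otimes r\big].
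\]
We also have the cruder identity $\psi\otimes\psi=p\otimes p+[p\otimes r+r\otimes\psi]$. Recall that
$L_a=J^+(\psi\otimes\psi)$. We use the first identity for the term $L_a$ of $A_\theta$, and the second for the term
$L_a\,(u\cdot z)$. This gives $A_\theta-\Gamma_\theta\in V$, where
\[
\Gamma_\theta=J^+\big[\mathsf S(r\otimes b)+r\otimes r\big]+(u\cdot z)\,J^+\big[p\otimes r+r\otimes\psi\big]
\]
and $V$ is the sum of the spaces $J^+(E\otimes E)$, $J^+\mathsf S\big((E\otimes E)^m\big)$ and $z_iJ^+(E\otimes E)$ for
$i\le d-m$. Its dimension is at most $k^2(d+1)$. All the operators involved have norm at most $C$, so
\[
\|\Gamma_\theta\|_g\le C\big(\|r\|\,\|b\|+\|r\|^2+|u|\,\|r\|\big)\le Cq(\theta).
\]
Set $w_\theta=\Gamma_\theta/q(\theta)$, and $w_\theta=0$ if $q(\theta)=0$. This proves (i) and the first part of (iii).

\emph{Proof of (ii).} Identify $\mathsf B^*\mathsf B$ with its kernel in $L^2(\mu\otimes\mu)$. Since $b_{t_j}=0$,
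\[
\int\|b_a\|^2dG=\Big\langle\mathsf B^*\mathsf B,\int\psi_a\otimes\psi_a\,d(G-G_0)\Big\rangle
\le\|\mathsf B^*\mathsf B\|_{\rm HS}\,\Big\|J\int L_a\,d(G-G_0)\Big\|.
\]
By Lemmas~\ref{lem:J} and~\ref{lem:B} and by \eqref{proj}, this is at most $Ck\sqrt m\,\|v_G\|_g$.

\emph{Proof of (iii).} For $q(\theta)>0$, let $(\bar r,\bar b,\bar u)=(r_a,b_a,u)/\sqrt{q(\theta)}$. These three vectors have
norm at most $C$. We mark with primes the same objects at another point $\theta'$. The function $\bar r-\bar r'$ is orthogonal
to $E$, and
\[
(\nabla-a)(\bar r-\bar r')=\bar b-\bar b'+(a-a')\bar r'.
\]
Lemma~\ref{lem:poinc}(a) gives $\|\bar r-\bar r'\|\le C(\|\bar b-\bar b'\|+|a-a'|)$. The function $w_\theta$ is obtained from the
formula for $\Gamma_\theta$ by replacing $(r,b,u)$ with $(\bar r,\bar b,\bar u)$. Using \eqref{psi}, we conclude that
\[
\|w_\theta-w_{\theta'}\|_g\le C\big(|a-a'|+|\bar u-\bar u'|+\|\bar b-\bar b'\|\big).
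\]
The triple $(a,\bar u,\|\bar b\|)$ lies in a ball of radius $C$ in $\RR^{d+1}$. It remains to cover the directions of the
nonzero vectors $b=(a-\nabla)p$, where $a\in\RR^m$ and $p\in E$.

Associate with $b$ the half-space $\{\mathbf p\in E^m:\langle\mathbf p,b\rangle>0\}$. For fixed $\mathbf p$, the inner product is a
polynomial of degree two in the $m+k$ parameters $(a,p)$. Under the uniform distribution on the unit sphere of $E^m$, the
symmetric difference of two such half-spaces has measure equal to the angle between their normals divided by $\pi$. By (A5),
the directions can be covered by $(C/\varepsilon)^{C(m+k)}$ balls of radius $\varepsilon$. This proves (iii).
\end{proof}

We can now bound the empirical process. This is the only step in which condition \eqref{cond} is used.

\begin{proposition}[Local Rademacher complexity]\label{prop:rad}
Assume \eqref{cond} and let $X_1,\ldots,X_n$ be drawn from $g$. For all $\rho,\tau\ge0$,
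\[
\Ex\sup_G\Big|\frac1n\sum_{i=1}^n\epsilon_iv_G(X_i)\Big|\le
C\bigg\{\rho\sqrt{\frac{k^3d}n}+\tau\sqrt{\frac{d+k}n}+\frac1n\bigg\},
\]
where the supremum is over $G\in\calP(B_R)$ such that $\|v_G\|_g\le\rho$ and $\int|u|^2dG\le\tau$.
\end{proposition}

\begin{proof}
Write $u=s\eta$ with $|\eta|=1$ and $0\le s\le R$. By Taylor's formula, $e^{u\cdot z-|u|^2/2}=1+u\cdot z+|u|^2\zeta_{s,\eta}(z)$, where
\[
\zeta_{s,\eta}(z)=\int_0^1(1-t)\big[(\eta\cdot z-ts)^2-1\big]e^{ts\,\eta\cdot z-t^2s^2/2}\,dt.
\]
Consequently,
\begin{equation}\label{split}
v_G=\int A_\theta\,d(G-G_0)+\int|u|^2L_a\zeta_{s,\eta}\,dG.
\end{equation}

\emph{Step 1: the second term of \eqref{split}.} Extend the formula for $\zeta_{s,\eta}$ to $|\eta|\le1$. Consider $L_a\zeta_{s,\eta}$
and its derivative in any unit direction of the parameter $(a,s,\eta)\in\RR^{d+1}$. By \eqref{H}, both are bounded by sums and
averages of products of at most three factors $C+|\ell(x)|$ and one factor $Ce^{\ell(x)}$, where each $\ell$ is a linear form of
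norm at most $C$. They are therefore at most $C$ in $L^2(g)$, and at most $Ce^{(3R+1)|x|}$ pointwise.

Let $T=\log n/(12R+4)$. On $\{|x|\le T\}$ the pointwise bound is $Cn^{1/4}$. By \eqref{cond}, $T\ge2(R+\sqrt d)$, so Gaussian
concentration and the Cauchy-Schwarz inequality give
\[
\Ex\big[e^{(3R+1)|X_1|}\ind\{|X_1|>T\}\big]\le e^{C\sqrt d-T^2/16}\le1/n
\]
when $C_0$ is large. Applying (A4) to the truncated functions and using $d\le(\log n)^2$, we obtain
\[
\Ex\sup_{a,s,\eta}\Big|\frac1n\sum_i\epsilon_i(L_a\zeta_{s,\eta})(X_i)\Big|\le C\Big(\sqrt{\frac dn}+\frac{n^{1/4}d}n+\frac1n\Big)\le C\sqrt{\frac dn}.
\]
The second term of \eqref{split} thus contributes at most $C\tau\sqrt{d/n}$.

\emph{Step 2: reduction of the first term to a finite-dimensional space.} Let $\he_\alpha$ denote the orthonormal Hermite
polynomials, so that
\begin{equation}\label{herm}
e^{a\cdot y-|a|^2/2}=\sum_\alpha\frac{a^\alpha}{\sqrt{\alpha!}}\,\he_\alpha(y),\qquad\sum_{|\alpha|=j}\frac{a^{2\alpha}}{\alpha!}=\frac{|a|^{2j}}{j!}.
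\end{equation}
Let $l=\lfloor(\log n)/20\rfloor$, and define $A_\theta^l$ by keeping only the terms with $|\alpha|\le l$ in $A_\theta$. There are at most
$2^{m+j}$ indices with $|\alpha|=j$. By the Cauchy-Schwarz inequality, (A2) and \eqref{H},
\begin{align*}
\Ex\sup_\theta|A_\theta-A_\theta^l|(X_1)&\le(1+R\sqrt d)\,2^{m/2}\sum_{j>l}\frac{(\sqrt2R)^j}{\sqrt{j!}},\\
\sup_\theta\|A_\theta-A_\theta^l\|_g&\le C\sum_{j>l}\frac{(\sqrt3R)^j}{\sqrt{j!}}.
\end{align*}
Both series decay faster than any power of $n$. Under \eqref{cond}, both right-hand sides are at most $1/n$.

The functions $A_\theta^l$ belong to the space $\mathcal S$ of functions $Fe^{-H}$, where $F$ is a polynomial of degree at most $l$ in
$y$ and affine in $z$. Its dimension is $N\le(d+1)2^{m+l}$. By \eqref{H} and (A2), on $\mathcal S$ we have
\[
\|Fe^{-H}\|_{L^4(g)}\le C\|F\|_{L^8(\varphi)}\le C8^{l+1}\|F\|_{L^1(\varphi)}\le C8^{l+1}\|Fe^{-H}\|_g.
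\]
Let $K_x\in\mathcal S$ represent evaluation at $x$, and set
\[
\xi=\frac1{\sqrt n}\sum_i\epsilon_iK_{X_i},\qquad\Sigma_n=\frac1n\sum_iK_{X_i}\otimes K_{X_i}.
\]
Then $\Ex\Sigma_n$ is the identity on $\mathcal S$. Under \eqref{cond},
\[
\Ex\|\Sigma_n-\Ex\Sigma_n\|_{\rm HS}^2\le\frac{\Ex\|K_{X_1}\|_g^4}n\le\frac{CN^28^{4l}}n\le\frac{C(d+1)^24^m2^{14l}}n\le1.
\]
In particular, $\Ex\|\Sigma_n\|_{\rm op}\le2$ and $\Ex\|\xi\|_g^2=N\le n$. The Rademacher average of $A_\theta^l$ equals
$n^{-1/2}\langle\xi,A_\theta^l\rangle_g$. Hence the Rademacher average of the first term of \eqref{split} equals
$n^{-1/2}\langle\xi,\int A_\theta\,d(G-G_0)\rangle_g$, up to an error whose supremum over $G$ has mean at most $C/n$.

\emph{Step 3: use of the decomposition.} Let $\Pi_V$ be the orthogonal projection onto $V$. By Proposition~\ref{prop:dec}(i), the
component of $\int A_\theta\,d(G-G_0)$ orthogonal to $V$ is $\int q(\theta)(I-\Pi_V)w_\theta\,dG$. Since $G$ is a positive measure,
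\eqref{proj} and Proposition~\ref{prop:dec}(ii) give
\[
\Big|\Big\langle\xi,\int A_\theta\,d(G-G_0)\Big\rangle_g\Big|\le\rho\,\|\Pi_V\xi\|_g+(\tau+Ck\sqrt m\,\rho)\sup_\theta\big|\langle\xi,(I-\Pi_V)w_\theta\rangle_g\big|.
\]
We have $\Ex\|\Pi_V\xi\|_g^2\le k^2(d+1)$. Given the sample, $\xi$ is sub-Gaussian with variance factor $\|\Sigma_n\|_{\rm op}$. By Dudley's
bound and Proposition~\ref{prop:dec}(iii), the last supremum has mean at most $C\sqrt{d+k}$. The result follows from \eqref{md}.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

For Theorem~\ref{th:lower} we keep the notation of Section~\ref{sec:proofs}, with $G_0=G^*$ and $g=f^*$. We write $\tO(n^{-\gamma})$ for a
quantity bounded in absolute value by $C(\log n)^Cn^{-\gamma}$. Since $k\le d\le(\log n)^2$, this notation absorbs fixed powers of $k$ and $d$. By
increasing $C_0$, we may take $n$ as large as we wish in terms of $R$.

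The next lemma says that the MLE must follow the noise in every direction in which the model allows it to move.

\begin{lemma}\label{lem:score}
Let $e:\RR^d\to\RR^N$, with $N\le d^3$, be centered under $g$, with covariance at most $2I$ and $P^*|e|^9=\tO(1)$. Let $e'$ be a centered function
with values in $\ell^2$ such that $(P^*|e'|^2)^{1/2}=\tO(n^{-1/12})$. Let $\calC$ be a subset of the unit ball of $\RR^N$. Suppose that for every
$\mathbf c\in\calC$ there are $G\in\calP(B_R)$, $t\ge n^{-1/3}$ and $\mathbf c'$ in the unit ball of $\ell^2$ such that
\[
v_G=t\,(\mathbf c\cdot e+\mathbf c'\cdot e').
\]
Then $\Ex\sup_{\mathbf c\in\calC}\mathbf c\cdot P_ne\le4\,\Ex[h(f_{\hat G},g)]+\tO(n^{-7/12})$.
\end{lemma}

\begin{proof}
By Theorem~\ref{th:main}, there is $\rho=\tO(n^{-1/2})$ such that the event $\Omega=\{h(f_{\hat G},g)\le\rho\}$ has probability at least $1-n^{-2}$. By
the Cauchy-Schwarz inequality, its complement contributes $\tO(n^{-1})$ to the expectation. Write $\hat\omega=\omega_{\hat G}$. Dividing \eqref{KKT}
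by $t$ and using $P_n\hat\omega\ge0$, we get
\[
\sup_{\mathbf c\in\calC}\mathbf c\cdot P_ne\le2|P^*(e\hat\omega)|+2n^{1/3}P_n\hat\omega+2|(P_n-P^*)(e\hat\omega)|+|P_ne'|+2|P_n(e'\hat\omega)|.
\]
The first term is at most $2\sqrt2\,\|\hat\omega\|_g\le4h(f_{\hat G},g)$. On $\Omega$, we bound the other terms by their suprema over the class
$\{\omega_G:h(f_G,g)\le\rho\}$. By \eqref{radg} and \eqref{ubound}, this class has Rademacher complexity $\tO(n^{-1})$.

Since $P^*\omega_G\le0$, the second term contributes $\tO(n^{-2/3})$. For the third, split $e$ according to whether $|e|\le n^{1/8}$. Symmetrization
and contraction, applied to each coordinate, show that the bounded part contributes $\tO(n^{-7/8})$. The other part contributes at most
$4P^*|e|^9/n$. The fourth term has mean $\tO(n^{-7/12})$, because $e'$ is centered. Finally, symmetrization and contraction give
$\Ex\sup_GP_n\omega_G^2=\tO(n^{-1})$. By the Cauchy-Schwarz inequality, the fifth term contributes $\tO(n^{-7/12})$.
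\end{proof}

\subsection{Lower bound at every finite mixture}

We prove Theorem~\ref{th:lower}(a). The space $U^\perp$ has dimension $d'\ge d/2$. Let $e=(zz^\top-I)/\sqrt2$, viewed as an element of the space of
symmetric matrices with the Frobenius norm. It is centered and has identity covariance. Let $\calC$ consist of the zero matrix, for which we take
$G=G_0$, and of the positive semidefinite matrices of norm one.

Let $\mathbf c=\sum_i\lambda_i\eta_i\eta_i^\top$ be the spectral decomposition of a nonzero element of $\calC$. Put $\varepsilon=n^{-1/8}\le R/2$ and
\[
G=G_0*\sum_i\frac{\lambda_i}{2\tr\mathbf c}\big(\delta_{\varepsilon\eta_i}+\delta_{-\varepsilon\eta_i}\big)\in\calP(B_R).
\]
The function $v_G$ depends only on $z$. By \eqref{herm}, its Hermite expansion begins with $t\,\mathbf c\cdot e$, where
\[
t=\frac{\varepsilon^2}{\sqrt2\,\tr\mathbf c}\ge\frac{\varepsilon^2}{\sqrt{2d}}\ge n^{-1/3}.
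\]
All its other terms have degree $j\ge4$, and the coefficients of degree $j$ have Euclidean norm at most $\varepsilon^j/\sqrt{j!}$. We may therefore take
$e'=(\sqrt{2d}\,\varepsilon^{|\alpha|-2}\he_\alpha(z))_{|\alpha|\ge4}$. It satisfies
\[
P^*|e'|^2\le2d\sum_{j\ge4}\varepsilon^{2j-4}d^j=\tO(n^{-1/2}),
\]
so Lemma~\ref{lem:score} applies.

Let $Y=\sqrt n\,(P_nzz^\top-I)$, with positive part $Y_+$. Then
\[
\sup_{\mathbf c\in\calC}\mathbf c\cdot P_ne=\frac{\|Y_+\|_{\rm HS}}{\sqrt{2n}}\ge\frac{\tr Y_+}{\sqrt{2nd'}}.
\]
We have $\Ex\tr Y=0$ and $\Ex\tr Y^2=d'(d'+1)$. By (A6), $\Ex\tr Y^4\le Kd'^3$ for an absolute constant $K$. H\"older's inequality yields
\[
2\,\Ex\tr Y_+=\Ex\tr|Y|\ge\frac{(\Ex\tr Y^2)^{3/2}}{(\Ex\tr Y^4)^{1/2}}\ge K^{-1/2}d'^{3/2}.
\]
The expected supremum is thus at least an absolute multiple of $d/\sqrt n$. For large $C_0$, the error term in Lemma~\ref{lem:score} is less than half of this
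quantity. \qed

\subsection{Lower bound at a cluster of atoms}

We prove Theorem~\ref{th:lower}(b). Let $U$ be spanned by the first $m=k-1$ coordinates. Let $Y_0$ be uniform on the vertices of a regular simplex in $U$, scaled to have
mean zero and identity covariance, so that $|Y_0|=\sqrt m$. Put $\varepsilon=n^{-1/12}$ and let $G_0$ be the law of $\varepsilon Y_0$. We may assume $2\varepsilon\sqrt m\le R$.

For a three-element subset $S$ of $\{1,\ldots,m\}$, write $y_S=\prod_{i\in S}y_i$. Let $N=\binom m3$, and let $\calC$ be the unit sphere of $\RR^N$. For
$\mathbf c\in\calC$, let $Y_{\mathbf c}$ take the value $y\in\{-1,1\}^m$ with probability
\[
2^{-m}\Big(1+N^{-1/2}\sum_S\mathbf c_Sy_S\Big).
\]
With $\sigma^2=4/7$, define
\[
G=\tfrac18\,{\rm Law}(2\varepsilon Y_0)+\tfrac78\,{\rm Law}(\sigma\varepsilon Y_{\mathbf c})\in\calP(B_R).
\]
The measures $G$ and $G_0$ have the same moments of order at most three, except that the moment indexed by $S$ is increased by $t\mathbf c_S$. Here
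$t=\frac78\sigma^3\varepsilon^3N^{-1/2}\ge n^{-1/3}$.

By \eqref{herm}, $(f_G-g)/\varphi$ equals $t\sum_S\mathbf c_Sy_S$ plus Hermite terms of degree $j\ge4$. The coefficients of degree $j$ have norm at most
$2(2\varepsilon\sqrt m)^j/\sqrt{j!}$. The representation required in Lemma~\ref{lem:score} therefore holds with
\[
e=\big(y_Se^{-H}\big)_S,\qquad e'=\big(2t^{-1}(2\varepsilon\sqrt m)^{|\alpha|}\,\he_\alpha(y)\,e^{-H}\big)_{|\alpha|\ge4}.
\]
Both functions are centered under $g=\varphi e^H$. Since $|H(y)|\le\varepsilon\sqrt m\,|y|+\varepsilon^2m/2$, the covariance of $e$ is within $\tO(\varepsilon)$ of the
identity, and $P^*|e|^9=\tO(1)$. By (A2) and \eqref{H}, $\|\he_\alpha e^{-H}\|_g^2\le C3^{|\alpha|}$. Hence
\[
P^*|e'|^2\le Ct^{-2}\sum_{j\ge4}(12\varepsilon^2m^2)^j=\tO(n^{-1/6}),
\]
and Lemma~\ref{lem:score} applies.

The supremum in the lemma is now $|P_ne|$. For large $n$,
\[
\Ex|\sqrt nP_ne|^2\ge N/2,\qquad\Ex|\sqrt nP_ne|^4\le3(2N)^2+P^*|e|^4/n\le13N^2.
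\]
By H\"older's inequality, $\Ex|P_ne|$ is at least an absolute multiple of $\sqrt{N/n}$. Since $N\ge k^3/64$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{th:incons}}

Since $\log n=O(\sqrt d)$, Gaussian concentration and a union bound show that, with probability tending to one,
\[
\min_i|X_i|\ge(1-o(1))\sqrt d,\qquad\max_i|X_i\cdot\theta_0|=o(\sqrt d).
\]
We work on this event. The first-order condition $P_n(f_\theta/f_{\hat G})\le1$, applied at $\theta=RX_i/|X_i|$, gives
\[
f_{\hat G}(X_i)\ge\frac1n\,\varphi(X_i)\,e^{R|X_i|-R^2/2},\qquad i=1,\ldots,n.
\]
The function $\theta\mapsto P_n(f_\theta/f_{\hat G})$ has $\hat G$-integral one, so it equals one $\hat G$-almost everywhere. For each $\theta$ at which it equals one,
there is an index $i$ with $f_\theta(X_i)\ge f_{\hat G}(X_i)$. For this index,
\[
\theta\cdot\frac{X_i}{|X_i|}\ge R-\frac{R^2/2+\log n}{|X_i|}\ge\varepsilon R-o(1).
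\]
The unit vectors $X_i/|X_i|$ and $\theta_0/R$ are asymptotically orthogonal, uniformly in $i$. Since $|\theta|\le R$, it follows that
\[
\theta\cdot\theta_0/R\le R\sqrt{1-\varepsilon^2}+o(1)\le R-R\varepsilon^2/2+o(1)\qquad\hat G\text{-almost everywhere}.
\]
The half-space $\{x:x\cdot\theta_0\ge R^2\}$ thus has probability at most $\Phi(-R\varepsilon^2/2)+o(1)$ under $f_{\hat G}$. It has probability $1/2$ under $f^*$.
The total variation distance is at most $h$, which completes the proof. \qed

\section*{Appendix A: Classical inequalities}

We use symmetrization, the contraction principle, Gaussian concentration and Dudley's entropy bound in their usual forms \citep{LT,BLM}. The other tools are stated below.
The letter $K$ denotes an absolute constant.

\begin{enumerate}[({A}1)]
\item \citep{BL} Let a probability measure have density $e^{-W}$ with $\nabla^2W\succeq\lambda I$, $\lambda>0$; we call it $\lambda$-strongly log-concave. Then
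${\rm Var}(F)\le\lambda^{-1}\Ex|\nabla F|^2$ for every smooth square-integrable function $F$.

\item \citep{LT,OD} Let $\gamma$ be a Gaussian measure with identity covariance. The $t$-neighborhood $A_t$ of a Borel set $A$ satisfies
$\Phi^{-1}(\gamma(A_t))\ge\Phi^{-1}(\gamma(A))+t$. A polynomial $F$ of degree at most $j$ satisfies $\|F\|_{L^p(\gamma)}\le(p-1)^{j/2}\|F\|_{L^2(\gamma)}$ for $p\ge2$,
and $\|F\|_{L^2(\gamma)}\le e^j\|F\|_{L^1(\gamma)}$. In particular, $\|F\|_{L^8(\gamma)}\le8^j\|F\|_{L^1(\gamma)}$.

\item (Talagrand's inequality; \citealp[Chapter 12]{BLM}) Let $Z=\sup_F|(P_n-P^*)F|$ over a separable class with $|F|\le1$ and $P^*F^2\le\sigma^2$. With probability at least $1-\delta$,
\[
Z\le2\,\Ex Z+K\sigma\sqrt{\log(1/\delta)/n}+K\log(1/\delta)/n.
\]

\item (Chaining with Bernstein's inequality; \citealp[Section 2.2]{Tal}) Let $(F_\eta)$ be indexed by a subset of the unit ball of $\RR^p$. Suppose that $\|F_\eta\|_{L^2(P^*)}\le1$,
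$\|F_\eta-F_{\eta'}\|_{L^2(P^*)}\le|\eta-\eta'|$ and $\|F_\eta-F_{\eta'}\|_\infty\le M|\eta-\eta'|$. Then
\[
\Ex\sup_\eta\Big|\frac1n\sum_i\epsilon_iF_\eta(X_i)\Big|\le K\big(\sqrt{p/n}+Mp/n\big).
\]

\item \citep{GJ,Hau} Suppose that $Q(x,\cdot)$ is, for each $x$, a polynomial of degree at most two on $\RR^p$. The sets $\{x:Q(x,\eta)>0\}$, $\eta\in\RR^p$, form a class of VC dimension
at most $Kp$. For every probability measure and every $\varepsilon\in(0,1)$, this class has an $\varepsilon$-net of size at most $(K/\varepsilon)^{Kp}$ for the measure of the symmetric
difference.

\item \citep[Section 4.6]{Ver} If $z_1,\ldots,z_n$ are independent standard Gaussian vectors in $\RR^p$ and $n\ge p$, then
$\Ex\|n^{-1}\sum_iz_iz_i^\top-I\|_{\rm op}^4\le K(p/n)^2$.
\end{enumerate}

\end{document}
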